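# Two-Sided Regularity of the Adversarial Bayes Classifier: The Sharp Radius in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** For absolutely continuous data on the line, Frank showed that every adversarial Bayes classifier is equivalent to one whose two classes are unions of intervals longer than $2\epsilon$. We prove a planar version for every norm and every data distribution. Both classes can be made unions of balls of radius $(S-1)\epsilon$, where $S$ is the Schäffer constant of the norm. This radius is optimal for every strictly convex norm, and equals $(\sqrt2-1)\epsilon$ for Euclidean attacks. For strictly convex norms we also find the exact tradeoff between the radii of the two classes. In dimension three and higher, no positive radius works for a generic norm.

## 1. Introduction

Small perturbations of an input can change the prediction of an accurate classifier [13]. The *adversarial classification risk* accounts for this by charging an error whenever a perturbation of size at most $\epsilon$ produces the wrong label. Its minimizers, the *adversarial Bayes classifiers*, are the ideal outcome of robust training, and one would like to know how intricate their decision regions must be.

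A minimizer can often be altered arbitrarily on some region at no cost, so individual minimizers can be very irregular. Frank [4] introduced *equivalence up to degeneracy* to discard such alterations. The central regularity theorem of [4] shows that in one dimension, every adversarial Bayes classifier is equivalent to one in which both classes are thick at scale $\epsilon$. In the plane this fails at radius $\epsilon$, and [4] obtains thickness for only one class at a time.

We determine what survives in the plane. Two-sided regularity holds at a smaller radius, given by a classical constant of the attack norm, and it needs no assumption on the data. The reason is a structure theorem: for a strictly convex norm, once both classes have been filled with $\epsilon$-balls, every remaining gap is enclosed by exactly four balls. We then show that no theorem of this generality holds in higher dimensions.

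## 2. Background

### 2.1. Adversarial Bayes classifiers

Fix $\epsilon>0$ and a norm $\|\cdot\|$ on $\mathbb R^d$. Distances, lengths, open balls $B(x,r)$ and closed balls $\overline B(x,r)$ refer to this norm, and $|\cdot|$ is the Euclidean norm. The distance to the empty set is $+\infty$. The norm is *strictly convex* if $\|a-c\|=\|a-b\|+\|b-c\|$ holds only for $b\in[a,c]$. We write
$$A^\epsilon=A+\overline B(0,\epsilon),\qquad A^{-\epsilon}=\{x:\overline B(x,\epsilon)\subset A\}.$$

A data distribution is a pair of Borel measures $\mathbb P_0,\mathbb P_1$ of total mass one, describing the labels $-1$ and $+1$. A classifier is the Borel set $A$ on which $+1$ is predicted. Its adversarial risk is
$$R^\epsilon(A)=\mathbb P_1\big((A^C)^\epsilon\big)+\mathbb P_0(A^\epsilon)=1-\mathbb P_1(A^{-\epsilon})-\mathbb P_0\big((A^C)^{-\epsilon}\big).\tag{2.1}$$
These sets are measurable for the completed measures, and a minimizer always exists; see [4, Sections 2 and 5].

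### 2.2. Equivalence up to degeneracy

Following [4], two adversarial Bayes classifiers $A_1,A_2$ are *equivalent up to degeneracy* if all Borel sets between $A_1\cap A_2$ and $A_1\cup A_2$ minimize $R^\epsilon$. A set $D$ is *degenerate* for $A$ if all Borel sets between $A\setminus D$ and $A\cup D$ minimize $R^\epsilon$. The result we extend is the following.

**Theorem 2.1** ([4, Theorem 3.5]). *Let $d=1$ and let $\mathbb P_0,\mathbb P_1$ be absolutely continuous. Each adversarial Bayes classifier is equivalent up to degeneracy to a union of open intervals whose lengths and mutual distances exceed $2\epsilon$.*

## 3. Main results

### Definitions

We replace intervals by balls and give each class its own radius.

**Definition 3.1.** A set $E\subset\mathbb R^d$ is *$(r,s)$-regular* if each point of $E$ lies in the closure of an open ball of radius $r$ contained in $E$, and each point of $E^C$ lies in the closure of an open ball of radius $s$ contained in $E^C$.

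Decreasing either radius preserves regularity. The attainable radii are governed by the diagonals of parallelograms with unit sides.

**Definition 3.2.** A pair $(r,s)\in(0,1]^2$ is *admissible* if any two unit vectors $u,v$ satisfy
$$\|u-v\|\ge1+r\quad\text{or}\quad\|u+v\|\ge1+s.$$

Thus $(r,r)$ is admissible exactly when $0<r\le S-1$, where
$$S=\min_{\|u\|=\|v\|=1}\max\big(\|u+v\|,\|u-v\|\big)$$
is the *Schäffer constant* of the norm (see [5]).

Our counterexamples are phrased at the scale $\epsilon=1$, using the following terms.

**Definition 3.3.** A set $E$ *separates* $(X,Y)$ if $B(x,1)\subset E$ for all $x\in X$ and $B(y,1)\subset E^C$ for all $y\in Y$. For $r,s\in(0,1]$, the pair $(X,Y)$ is an *$(r,s)$-obstruction* if $\operatorname{dist}(X,Y)\ge2$ and no $(r,s)$-regular set separates it.

### Theorem statements

**Theorem 3.4.** *Let $d\le2$, let the norm and the data distribution be arbitrary, and let $(r,s)$ be admissible. Then every adversarial Bayes classifier is equivalent up to degeneracy to an $(r\epsilon,s\epsilon)$-regular adversarial Bayes classifier. In particular, if $S>1$, both radii can be taken equal to $(S-1)\epsilon$.*

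On the line $S=2$, so the theorem gives radius $\epsilon$ without absolute continuity. In the plane, $S>1$ unless the unit ball is a parallelogram. The next result shows that the radii are sharp, even for smooth data and approximate minimizers.

**Theorem 3.5.** *Let $d=2$, and assume that the norm is strictly convex or that its unit ball is a parallelogram. Suppose $(r,s)\in(0,1]^2$ is not admissible. Then there is a distribution with smooth, compactly supported densities for which $\min R^\epsilon=0$, while every $(r\epsilon,s\epsilon)$-regular classifier has adversarial risk at least $1/4$.*

For example, in the Euclidean plane the radii $(r\epsilon,s\epsilon)$ can be guaranteed if and only if
$$(1+r)^2+(1+s)^2\le4.\tag{3.1}$$

Theorem 3.4 comes from a description of the region that $\epsilon$-balls fail to cover. A *four-ball gap* is a parallelogram with all sides of length $2\epsilon$, with the closed $\epsilon$-balls around its vertices removed.

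**Theorem 3.6.** *Let $d=2$, let the norm be strictly convex, and let $A$ be an adversarial Bayes classifier for any distribution. There are closed sets $X\supset A^{-\epsilon}$ and $Y\supset(A^C)^{-\epsilon}$ with $\operatorname{dist}(X,Y)\ge2\epsilon$ such that $\mathbb R^2\setminus(X^\epsilon\cup Y^\epsilon)$ is degenerate for $A$ and is a disjoint union of at most countably many four-ball gaps.*

Finally, the restriction $d\le2$ in Theorem 3.4 is necessary. We give the set of norms on $\mathbb R^d$ the topology of locally uniform convergence.

**Theorem 3.7.** *Let $d\ge3$.*

1. *For the $\ell_1$ and $\ell_\infty$ norms, and for every norm in a dense $G_\delta$ set, there is a distribution with smooth densities none of whose adversarial Bayes classifiers is regular for any pair of positive radii. This set includes strictly convex norms arbitrarily close to the Euclidean norm.*
2. *For the Euclidean norm on $\mathbb R^3$, there is a distribution with smooth densities that has no $(0.36\epsilon,0.36\epsilon)$-regular adversarial Bayes classifier, although $S-1=\sqrt2-1>0.41$.*

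### Paper outline

Section 4 computes the radii for common norms, and Section 5 reduces the theorems to statements about separating sets. Section 6 proves Theorems 3.4–3.6, and Section 7 proves Theorem 3.7. Section 8 discusses related works. Technical arguments appear in the appendix. By scaling, we take $\epsilon=1$ in all proofs.

## 4. Examples

### 4.1. Elementary examples

**Example 4.1** (The line). Unit vectors satisfy $u=\pm v$, so $(1,1)$ is admissible. Theorem 3.4 gives a representative whose components, and those of its complement, have length at least $2\epsilon$.

The strict inequality in Theorem 2.1 does not extend to all distributions. Let $\mathbb P_1$ be an atom at $0$, and let $\mathbb P_0$ consist of atoms at $\pm(2+1/n)\epsilon$ for $n\ge1$. The minimal risk is zero, and every minimizer has $[-\epsilon,\epsilon]$ as a component.

**Example 4.2** ($\ell_p$ attacks in the plane). For $p=2$, the pair $(\|u-v\|,\|u+v\|)$ ranges over the quarter circle of radius $2$, which gives (3.1).

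For $1<p<\infty$, Clarkson's inequalities show that unit vectors satisfy $\|u+v\|^p+\|u-v\|^p\ge\min(4,2^p)$. Equality holds, with equal summands, for the coordinate vectors when $p\ge2$ and for $2^{-1/p}(1,\pm1)$ when $p\le2$. The optimal common radius is therefore
$$\big(\min(2^{1/p},2^{1-1/p})-1\big)\epsilon .$$

### 4.2. An anomalous example

The triangle inequality gives $S\ge1$. If $S=1$ in the plane, there are unit vectors with $\|u\pm v\|=1$. The parallelogram with vertices $\pm u\pm v$ then has its vertices and edge midpoints on the unit circle, so it is the unit ball. For such norms no radius works.

**Example 4.3** (A pinwheel). Suppose a linear map $T:\mathbb R^d\to\mathbb R^2$ sends the closed unit ball onto $[-1,1]^2$. This covers planar parallelograms. It also covers $\ell_\infty$ and $\ell_1$ for every $d\ge2$, with $Tz=(z_1,z_2)$ and $Tz=(z_1+z_2,z_1-z_2)$ respectively. For $0<\delta<r\le1$, set
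$$X=T^{-1}\{\pm(1-\delta,1+\delta)\},\qquad Y=T^{-1}\{\pm(1+\delta,\delta-1)\}.$$
Then $\|x-y\|\ge|Tx-Ty|_\infty=2$ for $x\in X$ and $y\in Y$.

The open unit balls around $Y$ cover the preimages of the squares $\pm\big((\delta,2+\delta)\times(\delta-2,\delta)\big)$, and these squares contain $\pm(r,0)$. Likewise, the open unit balls around $X$ cover the preimages of $\pm(0,r)$.

A closed $r$-ball containing the origin maps onto an axis-parallel square of side $2r$ containing the origin. That square contains one of $\pm(r,0)$ and one of $\pm(0,r)$. So if $E$ separates $(X,Y)$, the interior of the ball meets both $E$ and $E^C$. Definition 3.1 fails at the origin, and $(X,Y)$ is an $(r,r)$-obstruction.

## 5. Equivalence up to degeneracy and separating sets

Given a set $E$ and radii $r,s\in(0,1]$, define the closed sets of centers
$$U=\{u:B(u,r)\subset E\},\qquad V=\{v:B(v,s)\subset E^C\}.\tag{5.1}$$
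They satisfy $\operatorname{dist}(U,V)\ge r+s$. As $U^r$ and $V^s$ are closed, $E$ is $(r,s)$-regular exactly when $\overline E\subset U^r$ and $\overline{E^C}\subset V^s$. If $E$ separates $(X,Y)$, then
$$X^{1-r}\subset U,\quad Y^{1-s}\subset V,\quad \operatorname{dist}(U,Y)\ge1+r,\quad \operatorname{dist}(V,X)\ge1+s.\tag{5.2}$$

The first lemma removes the distribution from the problem.

**Lemma 5.1.** *Let $\epsilon=1$, let $A$ be an adversarial Bayes classifier, and set $X_0=A^{-\epsilon}$ and $Y_0=(A^C)^{-\epsilon}$. Then $\operatorname{dist}(X_0,Y_0)\ge2$, and the complement of $X_0^\epsilon\cup Y_0^\epsilon$ is degenerate for $A$. If an $(r,s)$-regular set separates $(X_0,Y_0)$, then $A$ is equivalent up to degeneracy to an $(r,s)$-regular adversarial Bayes classifier.*

*Proof.* We have $X_0^\epsilon\subset A$ and $Y_0^\epsilon\subset A^C$, which gives the distance bound. By (2.1), every Borel set that contains $X_0^\epsilon$ and misses $Y_0^\epsilon$ has risk at most $R^\epsilon(A)$. This proves the degeneracy claim.

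Let $E$ be a regular separating set, and put $A'=\operatorname{int}E\cup(A\cap\partial E)$. This Borel set lies between $\operatorname{int}E$ and $\overline E$, so the balls centered in $U$ and $V$ show that it is $(r,s)$-regular. It contains $X_0^\epsilon\subset A\cap\overline E$ and misses $Y_0^\epsilon\subset A^C\setminus\operatorname{int}E$. Hence every Borel set between $A\cap A'$ and $A\cup A'$ contains $X_0^\epsilon$, misses $Y_0^\epsilon$, and is a minimizer. ∎

Next, regular separation passes to limits.

**Lemma 5.2.** *Let $\|\cdot\|_n\to\|\cdot\|$, and let $r_n\to r$ and $s_n\to s$ in $(0,1]$. Suppose that, for the norm $\|\cdot\|_n$, some $(r_n,s_n)$-regular set separates $(X_n,Y_n)$. Suppose also that each point of $X$ is a limit of points $x_n\in X_n$, and likewise for $Y$. Then, for the norm $\|\cdot\|$, some $(r,s)$-regular set separates $(X,Y)$.*

As a consequence, obstructions can be realized by smooth distributions.

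**Lemma 5.3.** *Every $(r,s)$-obstruction contains a finite one. If there is one with $N$ points, then some distribution with smooth, compactly supported densities has $\min R^1=0$ and $R^1(E)\ge1/N$ for every $(r,s)$-regular classifier $E$.*

Both lemmas are proved in Appendix A.

## 6. The adversarial Bayes classifier in two dimensions

In Sections 6.1 and 6.2, $d=2$ and the norm is strictly convex.

### 6.1. Unions of congruent discs

We use two known facts about normed planes; Appendix B includes their proofs. For linearly independent unit vectors $a,b$, let $\operatorname{arc}(a,b)$ and $\operatorname{arc}[a,b]$ be the open and closed minor arcs of the unit circle between them.

**Lemma 6.1.** *If $0<\|c\|<2$, then $c=e'+e''$ for linearly independent unit vectors $e',e''$ such that the unit circle meets $B(c,1)$ in $\operatorname{arc}(e',e'')$ and meets $\overline B(c,1)$ in $\operatorname{arc}[e',e'']$.*

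**Lemma 6.2** (Swanepoel [12, Lemma 7]). *Let $n$ be odd, and let the unit vectors $v_1,\dots,v_n$ occur in this order on a closed half of the unit circle, with repetitions allowed. Then $\|v_1-v_2+v_3-\dots+v_n\|\le1$.*

The key step is a rigidity property. If a small disc inside a union of unit discs touches the boundary twice, then the union contains both unit discs through the two contact points.

**Lemma 6.3.** *Let $X$ be closed and $W=\bigcup_{x\in X}B(x,1)$. Suppose that $B(w,\rho)\subset W$ with $0<\rho<1$, and that two distinct points $y_1,y_2\in\partial B(w,\rho)$ lie outside $W$. Then there is a nondegenerate parallelogram $x_1y_1x_2y_2$ with unit sides such that $B(x_1,1)\cup B(x_2,1)\subset W$.*

*Proof.* Lemma 6.1, applied to $c=y_2-y_1$, gives a nondegenerate parallelogram $x_1y_1x_2y_2$ with unit sides. By symmetry it suffices to show $B(x_2,1)\subset W$. Translate so that $x_1=0$, and write
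$$a=y_1,\qquad b=y_2,\qquad m=a+b=x_2,\qquad\gamma=\operatorname{arc}(a,b).$$

**Step 1: the arcs $\gamma$ and $m-\gamma$ lie in $B(w,\rho)$.** Suppose $e\in\gamma$ has $\|e-w\|\ge\rho$. Let $n=(e-w)/\|e-w\|$ and $c=w-(1-\rho)n$, so that $\|e-c\|\ge1$.

The ball $\overline B(w,\rho)$ lies in $\overline B(c,1)$, and by strict convexity it touches $\partial B(c,1)$ only at $w+\rho n$. Thus both $a$ and $b$ lie in $\overline B(c,1)$, and at least one lies in $B(c,1)$. In particular $0<\|c\|<2$. Lemma 6.1 now gives $\gamma\subset B(c,1)$, a contradiction. Exchanging $x_1$ and $x_2$ proves the claim for $m-\gamma$.

**Step 2: for each $e\in\gamma$, the half-open segment $[e,e+m)$ lies in $W$.** By Step 1, $e\in B(x,1)$ for some $x\in X$, and necessarily $0<\|x\|<2$. Write $x=e'+e''$ as in Lemma 6.1. The arc $\operatorname{arc}(e',e'')$ contains $e$. It also lies in $W$, so it avoids $a$ and $b$. After relabeling, $a,e',e,e'',b$ therefore occur in this order on $\operatorname{arc}[a,b]$. By Lemma 6.2,
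$$\|e+m-x\|=\|a-e'+e-e''+b\|\le1.$$
Hence $[e,e+m)\subset B(x,1)$.

**Step 3: the arc $m+\operatorname{arc}[-b,a]$ lies in $\overline B(x^*,1)$ for some $x^*\in X$.** Let $e\to a$ in Step 2. Then $e'\to a$, and along a subsequence $e''\to e^*\in\operatorname{arc}[a,b]$. Since $X$ is closed, $x^*=a+e^*$ belongs to $X$. For $v\in\operatorname{arc}[-b,a]$, the vectors $v,e^*,b$ occur in order on a half circle from $-b$ to $b$. Lemma 6.2 gives
$$\|m+v-x^*\|=\|v-e^*+b\|\le1.$$
Letting $e\to b$ gives the same conclusion for $m+\operatorname{arc}[b,-a]$, with another point of $X$.

**Step 4: conclusion.** Every point of $B(m,1)$ lies on an open chord of this disc parallel to $m$. The chords $m+[-b,a]$ and $m+[-a,b]$ are themselves parallel to $m$, so there are two cases.

- Both endpoints of the chord lie on one of the two arcs in Step 3. By strict convexity, the open chord lies in $B(x^*,1)\subset W$.
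- The endpoints are $m-\tilde e$ and $m+e$, with $e,\tilde e\in\gamma$. The point $e$ lies on the same line, so the open chord is covered by $[m-\tilde e,e]$ and $[e,e+m)$. The first segment lies in $B(w,\rho)$ by Step 1, and the second lies in $W$ by Step 2. ∎

### 6.2. Degenerate sets in two dimensions—proof of Theorem 3.6

Call $(X,Y)$ a *maximal pair* if
$$X=\{z:\operatorname{dist}(z,Y)\ge2\},\qquad Y=\{z:\operatorname{dist}(z,X)\ge2\}.$$
Any $X_0,Y_0$ at distance at least $2$ extend to a maximal pair. Indeed, set $Y=\{\operatorname{dist}(\cdot,X_0)\ge2\}$ and $X=\{\operatorname{dist}(\cdot,Y)\ge2\}$. Then $Y\supset Y_0$ and $X\supset X_0$, and the latter inclusion gives $\{\operatorname{dist}(\cdot,X)\ge2\}=Y$.

For a maximal pair, define
$$f=\min(\operatorname{dist}(\cdot,X),2),\qquad g=\min(\operatorname{dist}(\cdot,Y),2),\qquad\Omega=\{f+g>2\}.$$
The functions $f,g$ are $1$-Lipschitz, and $f+g=2$ off the open set $\Omega$. By maximality, $\{f=0\}=\{g=2\}=X$ and $\{g=0\}=\{f=2\}=Y$. Hence $0<f,g<2$ on $\Omega$.

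A *cell* is a closed nondegenerate parallelogram $x_1y_1x_2y_2$ with sides of length $2$, where $x_1,x_2\in X$ and $y_1,y_2\in Y$.

**Proposition 6.4.** *The components of $\Omega$ are exactly the interiors of the cells. On a cell,*
$$f(z)=\min_i\|z-x_i\|,\qquad g(z)=\min_j\|z-y_j\|.\tag{6.1}$$

*Proof.* **The interior of a cell is a component.** Let $P$ be a cell. The triangle $x_1y_jx_2$ lies in $B(y_j,2)$, except for the vertices $x_1,x_2$. Hence $X\cap P=\{x_1,x_2\}$ and $\min_j\|z-y_j\|\le2$ on $P$. The same holds with the two classes exchanged.

If $z\in P$ and $x\in X\setminus P$, then $[z,x]$ meets some side $[x_i,y_j]$ at a point $p$. There
$$\|p-x\|\ge2-\|p-y_j\|=\|p-x_i\|,$$
so $\|z-x\|\ge\|z-x_i\|$. This and the symmetric argument prove (6.1). By strict convexity, $f+g=2$ holds in $P$ exactly on its four sides. So $\operatorname{int}P$ is a component of $\Omega$.

**Each component contains a point with two nearest points in $Y$.** Let $z\in\Omega$ and $\eta=f(z)+g(z)-2>0$. Choose $\lambda\in(0,1)$ with $2(1-\lambda)/\lambda<\eta$, and let $w$ maximize $g(w)-\lambda\|w-z\|$ over the whole space. Then $g(w)\ge g(z)+\lambda\|w-z\|$, so $\|w-z\|\le2/\lambda$. For $p\in[z,w]$,
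$$f(p)+g(p)\ge f(z)+g(w)-\|w-z\|\ge2+\eta-(1-\lambda)\|w-z\|>2.$$
Thus $w$ lies in the same component of $\Omega$ as $z$.

Suppose $w$ has a unique nearest point $y\in Y$. For small $t>0$, put $w_t=w+t(w-y)$ and let $y_t\in Y$ be nearest to $w_t$. Uniqueness implies $y_t\to y$ as $t\to0$. The identity $(1+t)(w-y_t)=(w_t-y_t)+t(y-y_t)$ gives
$$g(w_t)\ge(1+t)g(w)-t\|y-y_t\|.$$
Since $\|w_t-w\|=tg(w)$, replacing $w$ by $w_t$ raises the objective by at least $t\big((1-\lambda)g(w)-\|y-y_t\|\big)$. This is positive for small $t$, a contradiction. So $w$ has distinct nearest points $y_1,y_2\in Y$.

**This point is interior to a cell.** We have $Y^C=\bigcup_{x\in X}B(x,2)$ and $B(w,g(w))\subset Y^C$, with $0<g(w)<2$. Lemma 6.3, scaled by $2$, gives a parallelogram $P=x_1y_1x_2y_2$ with sides of length $2$ and $\operatorname{dist}(x_i,Y)\ge2$. By maximality $x_1,x_2\in X$, so $P$ is a cell.

Suppose $w\notin\operatorname{int}P$. Relabel so that $w$ and $y_2$ lie in the same closed half-plane bounded by the line $x_1x_2$. The segment $[y_1,w]$ lies in $B(y_1,2)$, so it meets that line in the open diagonal $(x_1,x_2)$. It then meets a side $[x_i,y_2]$ at a point $p\ne x_i$. As $p\notin[x_i,y_1]$, strict convexity gives
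$$\|p-y_1\|>2-\|p-x_i\|=\|p-y_2\|.$$
Adding $\|w-p\|$ yields $\|w-y_1\|>\|w-y_2\|$, a contradiction. ∎

*Proof of Theorem 3.6.* Extend the pair $(X_0,Y_0)$ of Lemma 5.1 to a maximal pair $(X,Y)$. By that lemma, $D=\mathbb R^2\setminus(X^1\cup Y^1)$ is degenerate. Moreover $D=\{f>1,\ g>1\}\subset\Omega$. The open set $\Omega$ has at most countably many components, and by Proposition 6.4, $D$ meets each of them in a four-ball gap. ∎

### 6.3. Regular adversarial Bayes classifiers—proof of Theorem 3.4

By Lemma 5.1, Theorem 3.4 follows from the next proposition. The idea is to give each gap to one class, chosen so that the two balls of the other class leave a wide enough passage.

**Proposition 6.5.** *Let $d\le2$, let the norm be arbitrary, and let $(r,s)$ be admissible. If $\operatorname{dist}(X_0,Y_0)\ge2$, then some $(r,s)$-regular set separates $(X_0,Y_0)$.*

*Proof.* **Strictly convex norms.** Extend $(X_0,Y_0)$ to a maximal pair and define $f,g,\Omega$ as above. If $d=1$, then $\Omega$ is empty. Otherwise the second part of the proof of Proposition 6.4 would give a point $w\notin Y$ with points of $Y$ at distance less than $2$ on both sides, although $w$ lies in an open interval of length $4$ that misses $Y$.

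If $d=2$, consider a cell. The unit vectors $u=(x_1-y_2)/2$ and $v=(x_1-y_1)/2$ satisfy $y_1-y_2=2(u-v)$ and $x_1-x_2=2(u+v)$. Call the cell *positive* if $\|y_1-y_2\|\ge2(1+r)$. By admissibility, all other cells have $\|x_1-x_2\|\ge2(1+s)$. Define
$$h=\begin{cases}g-1&\text{on positive cells,}\\ 1-f&\text{elsewhere.}\end{cases}$$
The two formulas agree off $\Omega$, and a segment joining different components of $\Omega$ contains a point outside $\Omega$. Hence $h$ is $1$-Lipschitz. It equals $1$ on $X$ and $-1$ on $Y$, so $E=\{h\ge0\}$ separates $(X,Y)$.

We claim that each $z$ with $-s<h(z)<r$ lies on a segment along which $h$ increases at unit speed from $-s$ to $r$.

If $z\notin\Omega$, take nearest points $x\in X$ and $y\in Y$. Then $\|z-x\|+\|z-y\|=2\le\|x-y\|$. So $z\in[y,x]$, this segment has length $2$, and $h$ increases along it at unit speed from $-1$ to $1$.

Next let $z$ be interior to a positive cell $P$, labeled so that $g(z)=\|z-y_1\|$. The ray from $y_1$ through $z$ leaves $P$ at a point $p$ on a side $[x_i,y_2]$. There $\|p-y_2\|=2-\|p-x_i\|\le\|p-y_1\|$, and so
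$$\|p-y_1\|\ge\tfrac12\|y_1-y_2\|\ge1+r.$$
For $0\le t\le1+r$, the point of the ray at distance $t$ from $y_1$ therefore lies in $P$. Its distance from $y_2$ is at least $2(1+r)-t\ge t$, so $h=t-1$ there by (6.1). The range $t\in[1-s,1+r]$ gives the required segment. The remaining cells are symmetric, with $X$ and $s$ in place of $Y$ and $r$. This proves the claim.

Consequently, each point of $E$ is within $r$ of a point $q$ with $h(q)\ge r$, and $B(q,r)\subset E$. Each point of $E^C$ is within $s$ of a point $q$ with $h(q)\le-s$, and $B(q,s)\subset E^C$. Thus $E$ is $(r,s)$-regular.

**General norms.** The norms $\|\cdot\|_n=\|\cdot\|+|\cdot|/n$ are strictly convex, and $\|\cdot\|\le\|\cdot\|_n\le(1+\delta_n)\|\cdot\|$ with $\delta_n\to0$. So $X_0$ and $Y_0$ remain at distance at least $2$. Each unit vector of $\|\cdot\|_n$ is within $\|\cdot\|$-distance $\delta_n$ of a unit vector of $\|\cdot\|$. Hence $(r-2\delta_n,s-2\delta_n)$ is admissible for $\|\cdot\|_n$ when $n$ is large. The first case and Lemma 5.2 finish the proof. ∎

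### 6.4. Optimality of the radii—proof of Theorem 3.5

For a strictly convex norm, nearby balls in a regular set can be moved to one another within the set.

**Lemma 6.6.** *Consider a strictly convex norm on $\mathbb R^d$ and an $(r,s)$-regular set $E$, with $U,V$ as in (5.1).*

1. *Each $z\notin U\cup V$ lies on a segment $[u,v]$ of length $r+s$ with $u\in U$ and $v\in V$, and $u$ is the unique nearest point of $U$ to $z$.*
2. *Let $p,q\in U$ with $\|p-q\|=2\ell<2(r+s)$. The nearest point map $\pi$ onto $U$ sends $[p,q]$ to a path from $p$ to $q$ in $U\cap\overline B\big(\frac{p+q}2,\ell\big)$.*

*Proof.* For the existence of the segment, assume by symmetry that $z\in E$. Let $\delta=\operatorname{dist}(z,E^C)<r$, attained at $b\in\partial E$. Regularity gives $u\in U$ and $v\in V$ with $\|b-u\|\le r$ and $\|b-v\|\le s$. Since $\|u-v\|\ge r+s$, both are equalities and $b\in[u,v]$.

If $\delta=0$, then $z=b$. Otherwise $B(z,\delta)$ misses $B(v,s)$, so $\|z-v\|\ge\delta+s$. This forces $b\in[z,v]$, and hence $z\in[b,u]$.

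Any $u'\in U$ satisfies $\|u'-z\|\ge r+s-\|z-v\|=\|u-z\|$. By strict convexity, equality holds only for $u'=u$. This proves the first part.

For the second part, each point of $[p,q]$ is within $\ell<r+s$ of $U$, so it is not in $V$. Thus $\pi$ is single-valued on $[p,q]$, and therefore continuous there. Finally, for $z\in[p,q]$, comparison with the nearer endpoint gives $\|\pi(z)-z\|\le\ell-\|z-\frac{p+q}2\|$. ∎

*Proof of Theorem 3.5.* By Lemma 5.3, it suffices to find an obstruction with four points. For a parallelogram, use Example 4.3 with radius $\min(r,s)$.

For a strictly convex norm, choose unit vectors $u,v$ with
$$\alpha=\|u+v\|<1+s,\qquad\beta=\|u-v\|<1+r.$$
As $\alpha,\beta<2$, the vectors $u,v$ are linearly independent. The sets $X=\{\pm(u+v)\}$ and $Y=\{\pm(u-v)\}$ are at distance $2$. Suppose an $(r,s)$-regular set separates them, and put $\ell=\alpha-1+r$. Then $\ell<r+s$, and $\ell>0$ because $\alpha+\beta\ge2$.

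By (5.2), the points $\pm\ell(u+v)/\alpha$ lie in $U$. Lemma 6.6 joins them by a path in $U\cap\overline B(0,\ell)$. This path crosses the line through $\pm(u-v)$ at a point of norm $t\le\ell<1+r$. That point is at distance $|t-\beta|<1+r$ from $Y$, which contradicts (5.2). ∎

## 7. Higher dimensions—proof of Theorem 3.7

When $d\ge3$, the pinwheel of Example 4.3 can be built from an arbitrarily small facet of the unit ball. Write $z=(\bar z,z_d)$, and for $\tau>0$ set
$$C=\{z:|z_d|\le1,\ |z_d|+|\bar z|_\infty\le1+\tau\},\qquad F=[-\tau,\tau]^{d-1}\times\{1\}.$$
Call a norm *capped* if, in some linear coordinates and for some $\tau$, its closed unit ball $K$ lies in $C$ and coincides with $C$ in a neighborhood of $F\cup(-F)$.

**Lemma 7.1.** *For $d\ge3$, a capped norm has an $(r,r)$-obstruction for every $r\in(0,1]$.*

*Proof.* For small $\delta>0$, let $X=\{x_+,x_-\}$ and $Y=\{y_+,y_-\}$, where
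$$x_\pm=(\pm\tau,\ \pm(\tau+2\delta),\ 0,\dots,0,\ \delta-1),\qquad y_\pm=(\pm(\tau+2\delta),\ \mp\tau,\ 0,\dots,0,\ 1-\delta).$$
Every difference $z=x-y$ with $x\in X$, $y\in Y$ has $|z_d|+|\bar z|_\infty=2(1+\tau)$. Since $K\subset C$, it follows that $\operatorname{dist}(X,Y)\ge2$.

Let $Q=c+rK$ be any closed $r$-ball containing the origin, and put $t=c_d+r$. From $c\in rC$ we get $t\ge0$ and $|\bar c|_\infty\le r\tau+t$. The facet $c+rF$ of $Q$ therefore contains a point $q$ with
$$|q_1|\ge r\tau,\qquad|q_2|\le t,\qquad q_d=t.$$
Assume $q_1\ge r\tau$; in the other case, use $y_-$ in place of $y_+$ below. Let $\lambda=2\delta/(r\tau)$, which is at most $1$ for small $\delta$, so that $\lambda q\in Q$.

The point $w=\lambda q-y_+$ is within $O(\delta)$ of $(-\tau,\tau,0,\dots,0,-1)\in-F$, uniformly in $c$. For small $\delta$ it satisfies
$$|w_d|=1-\delta-\lambda t,\qquad|w_2|\le\tau+\lambda t,\qquad|w_i|\le\tau\quad(i\ne2,d),$$
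where the bound for $i=1$ uses $\lambda q_1\ge2\delta$. Thus $w\in\operatorname{int}C$. Being close to $-F$, it also lies in $\operatorname{int}K$. So $Q$ meets an open unit ball centered in $Y$.

The map $z\mapsto(-z_2,z_1,z_3,\dots,z_{d-1},-z_d)$ preserves $C$ and $F\cup(-F)$, and it sends $Y$ to $X$. The same argument therefore shows that $Q$ meets an open unit ball centered in $X$. If $E$ separates $(X,Y)$, the interior of every such $Q$ meets both $E$ and $E^C$. Hence $E$ is not $(r,r)$-regular. ∎

*Proof of Theorem 3.7.* We first show that capped norms are dense. Given a unit ball $K_0$ and $\eta>0$, use a supporting hyperplane and a rescaling of $\bar z$ to choose coordinates in which
$$(0,\dots,0,1)\in K_0\subset\{|z_d|\le1,\ |\bar z|_\infty\le\eta\}.$$
Take $\tau$ so small that $F\subset\operatorname{int}\big((1+\eta)K_0\big)$. Then $K=C\cap(1+\eta)K_0$ is the unit ball of a capped norm, and $(1+\eta)^{-1}K_0\subset K\subset(1+\eta)K_0$.

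Let $G_n$ be the set of norms that have a $(1/n,1/n)$-obstruction. It is dense by Lemma 7.1. To see that it is open, suppose norms $\|\cdot\|_k\notin G_n$ converge to $\|\cdot\|$, and let $X,Y$ be at $\|\cdot\|$-distance at least $2$. For suitable $\lambda_k\to1$, the sets $\lambda_kX$ and $\lambda_kY$ are at $\|\cdot\|_k$-distance at least $2$, so they have a regular separating set. By Lemma 5.2, so does $(X,Y)$.

The norms form an open subset of the complete metric space of seminorms, so $G=\bigcap_nG_n$ is a dense $G_\delta$ by Baire's theorem. It contains $\ell_1$ and $\ell_\infty$ by Example 4.3. The strictly convex norms are dense, and they form a $G_\delta$: for each $n$, the condition that $\|u+v\|<2$ for all unit $u,v$ with $\|u-v\|\ge1/n$ is open. Hence the strictly convex members of $G$ are dense as well.

Fix a norm in $G$. For each $n\ge1$, take the distribution that Lemma 5.3 gives for $r=s=1/n$. Translate these distributions so that their supports are at mutual distances greater than $2$, and mix them with weights $2^{-n}$. The mixture has smooth densities and minimal risk zero. A minimizer has risk zero for every component, so it is not $(1/n,1/n)$-regular for any $n$. This proves the first part.

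The second part follows from Lemma 5.3 and the Euclidean obstruction in Appendix C. ∎

## 8. Related works

The closest work is Frank [4], from which we take the setting, equivalence up to degeneracy and Theorem 2.1. For $d\ge2$, [4, Theorem 3.11] gives one representative that is a union of $\epsilon$-balls and another whose complement is. Such one-sided statements appeared earlier in Awasthi, Frank and Mohri [1], under the name pseudo-certifiable robustness, and in Bungert, García Trillos and Murray [2]. As noted in [4], an example in [2] rules out two-sided regularity at radius $\epsilon$. Theorems 3.4 and 3.5 locate the exact threshold.

For Euclidean attacks by open balls, [2] constructs a minimizer with $C^{1,1/3}$ boundary in every dimension. The geometric form of Ilmanen's lemma [6], as presented by Fathi and Zavidovique [3, Theorem 4.4], places a $C^{1,1}$ hypersurface midway between two disjoint closed sets, but states no curvature bound. Our device of choosing $h$ between two distance functions follows that construction. In the Euclidean plane, Theorem 3.4 and the standard properties of the two-sided ball condition (see [7]) give a $C^{1,1}$ decision boundary with curvature at most $(\sqrt2+1)/\epsilon$. More recently, Morris, Murray and Stinson [9] bounded the distance between empirical adversarial minimizers and the Bayes classifier under nondegeneracy assumptions on the densities, which is a complementary question.

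Several of our tools are classical. Lemma 6.1 is standard in Minkowski geometry (see [8]), and Lemma 6.2 and its proof are due to Swanepoel [12]. The penalized maximization in Proposition 6.4 adapts an argument from the theory of Chebyshev sets (see Vlasov [14]). Lemma 6.6 is a normed-space version of familiar properties of Federer's sets of positive reach (see [10]). Compactness for sequences of sets was used to study adversarial classifiers in [1].

## 9. Conclusion

Two-sided regularity of adversarial Bayes classifiers extends from the line to the plane for all distributions, at radius $(S-1)\epsilon$. For strictly convex norms this radius is sharp, and the loss comes entirely from gaps between four balls. In higher dimensions, a generic norm admits no such guarantee.

We have not determined the best radius for planar norms that are neither strictly convex nor parallelogram norms, where Theorem 3.4 gives a lower bound. Nor have we determined the best Euclidean radius for $d\ge3$.

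## References

1. P. Awasthi, N. S. Frank and M. Mohri, *On the existence of the adversarial Bayes classifier (extended version)*, arXiv:2112.01694.
2. L. Bungert, N. García Trillos and R. Murray, *The geometry of adversarial training in binary classification*, Inf. Inference 12 (2023), 921–968.
3. A. Fathi and M. Zavidovique, *Ilmanen's lemma on insertion of $C^{1,1}$ functions*, arXiv:1007.3463.
4. N. S. Frank, *A notion of uniqueness for the adversarial Bayes classifier*, arXiv:2404.16956.
5. J. Gao and K.-S. Lau, *On the geometry of spheres in normed linear spaces*, J. Austral. Math. Soc. Ser. A 48 (1990).
6. T. Ilmanen, *The level-set flow on a manifold*, Proc. Sympos. Pure Math. 54 (1993).
7. M. Lewicka and Y. Peres, *Which domains have two-sided supporting unit spheres at every boundary point?*, arXiv:1810.06747.
8. H. Martini, K. J. Swanepoel and G. Weiß, *The geometry of Minkowski spaces—a survey. Part I*, Expo. Math. 19 (2001).
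9. R. Morris, R. Murray and K. Stinson, *On the tradeoff between robustness and geometric accuracy in adversarial training*, arXiv:2610.22955.
10. J. Rataj and M. Zähle, *Curvature Measures of Singular Sets*, Springer, 2019.
11. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
12. K. J. Swanepoel, *Balancing unit vectors*, J. Combin. Theory Ser. A 89 (2000); arXiv:0803.0460.
13. C. Szegedy et al., *Intriguing properties of neural networks*, arXiv:1312.6199.
14. L. P. Vlasov, *Approximative properties of sets in normed linear spaces*, Russian Math. Surveys 28 (1973).

## Appendix A. Deferred proofs from Section 5

*Proof of Lemma 5.2.* Let $U_n,V_n$ be the sets (5.1) for the $n$th separating set. Every sequence of subsets of $\mathbb R^d$ has a subsequence converging in the Painlevé–Kuratowski sense to a closed, possibly empty, set [11, Theorem 4.18]. So we may assume $U_n\to U$ and $V_n\to V$. This means that each point of $U$ is a limit of points $u_n\in U_n$, and that $U$ contains all subsequential limits of such points; likewise for $V$.

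Passing to the limit gives $\operatorname{dist}(U,V)\ge r+s$ and $U^r\cup V^s=\mathbb R^d$. Let $x\in X$, and suppose $\|w\|<1-r$ or $w=0$. By (5.2), $x_n+w\in U_n$ for large $n$. As $U$ is closed, it follows that $X^{1-r}\subset U$. Similarly $Y^{1-s}\subset V$.

Set $E=U^r$. Then $B(u,r)\subset E$ for $u\in U$, $B(v,s)\subset E^C$ for $v\in V$, and $E^C\subset V^s$. So $E$ is $(r,s)$-regular. The inclusions $X^{1-r}\subset U$ and $Y^{1-s}\subset V$ show that it separates $(X,Y)$. ∎

*Proof of Lemma 5.3.* Choose increasing finite sets $X_n\subset X$ and $Y_n\subset Y$ whose unions are dense in $X$ and $Y$. By Lemma 5.2, some $(X_n,Y_n)$ is an obstruction.

Now let $(X,Y)$ be an obstruction with $N$ points, and let $\delta>0$. For each $z\in X\cup Y$, take a smooth bump of mass $1/N$ supported in $B((1+2\delta)z,\delta)$. Assign it to $\mathbb P_1$ if $z\in X$ and to $\mathbb P_0$ if $z\in Y$. The supports of the two classes are more than $2$ apart, so $(\operatorname{supp}\mathbb P_1)^1$ has risk zero.

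If $R^1(E)<1/N$, then each bump contains a point whose whole unit ball receives the correct label from $E$. Suppose an $(r,s)$-regular classifier with this property existed for every $\delta$. Letting $\delta\to0$ in Lemma 5.2 would give a regular set separating $(X,Y)$, which is impossible. So some $\delta$ gives the required distribution. ∎

## Appendix B. Deferred proofs from Section 6.1

*Proof of Lemma 6.1.* Choose linear coordinates with $c=(0,1)$. The closed unit ball has the form
$$\{(t,z):|t|\le t_0,\ -\varphi(-t)\le z\le\varphi(t)\},$$
with $\varphi$ continuous and strictly concave. The function $L(t)=\varphi(t)+\varphi(-t)$ is even and strictly concave, with $L(0)=2/\|c\|>1$ and $L(\pm t_0)=0$. So there is a $\tau>0$ such that $L>1$ exactly on $(-\tau,\tau)$ and $L=1$ exactly at $\pm\tau$.

A unit vector $e$ satisfies $\|e-c\|\le1$ exactly when $e=(t,\varphi(t))$ with $L(t)\ge1$, and the inequality is strict exactly when $L(t)>1$. The endpoints $(\pm\tau,\varphi(\pm\tau))$ of this arc sum to $c\neq0$ and have opposite nonzero first coordinates, so they are linearly independent. The arc contains $c/\|c\|$, so it is the minor one. ∎

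*Proof of Lemma 6.2.* Put $v_{n+1}=-v_1$ and $w_i=(v_{i+1}-v_i)/2$. The centrally symmetric convex polygon $\operatorname{conv}\{\pm v_i\}$ equals the Minkowski sum of the segments $[-w_i,w_i]$. It therefore contains
$$\sum_{i=1}^n(-1)^iw_i=v_1-v_2+\dots+v_n.$$
The polygon lies in the unit ball, which proves the lemma. ∎

## Appendix C. Deferred proof from Section 7—a Euclidean obstruction in $\mathbb R^3$

Let $e_1,e_2,e_3$ be the standard basis and let $c_k=\frac{2k}3e_3$ for $k\in\mathbb Z$. Set
$$X=\{c_k\pm\tfrac43e_1:k\text{ even}\},\qquad Y=\{c_k\pm\tfrac43e_2:k\text{ odd}\}.$$
Then $\operatorname{dist}(X,Y)^2=\frac{32}9+\frac49=4$. Put $r=0.36$, $L=2r$ and $\ell=\frac13+r<L$. Suppose an $(r,r)$-regular set separates $(X,Y)$, and let $U,V$ be as in (5.1). We will find centers near the $c_k$ that alternate between $U$ and $V$, and show that they cannot stay $L$ apart.

**A center near each $c_k$.** Let $k$ be even, and temporarily move the origin to $c_k$. By (5.2), $\pm\ell e_1\in U$. The path in Lemma 6.6 crosses the plane $e_1^\perp$ at a point $u=\pi(te_1)$ with $\omega=|u|\le\ell$. After a reflection, assume $0\le t\le\ell$.

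If $\omega>0$, then $te_1\notin U\cup V$, and Lemma 6.6 shows that $v=u+L\frac{te_1-u}{|te_1-u|}$ lies in $V$. Expanding $|\ell e_1-v|^2\ge L^2$ gives
$$\ell^2+\omega^2\ge2L\,\frac{t\ell+\omega^2}{\sqrt{t^2+\omega^2}}\ge2L\omega.$$
Since $\omega<L$, in all cases $\omega\le L-\sqrt{L^2-\ell^2}<0.53$.

In the original coordinates, $U$ thus contains a point $(0,\alpha_k,t_k)$ within $0.53$ of $c_k$. Some point of $Y$ has third coordinate within $2/3$ of $t_k$ and second coordinate of the same sign as $\alpha_k$. By (5.2),
$$\big(\tfrac43-|\alpha_k|\big)^2+\tfrac49\ge1.36^2,$$
which gives $|\alpha_k|<0.15$. Symmetrically, for odd $k$ the set $V$ contains a point $(\alpha_k,0,t_k)$ within $0.53$ of $c_k$, with $|\alpha_k|<0.15$.

**The contradiction.** Consecutive centers are at distance at least $L=0.72$, so
$$(t_{k+1}-t_k)^2>0.72^2-2(0.15)^2>0.68^2.$$
Also $t_{k+1}-t_k>\frac23-1.06>-0.68$. Hence $t_{k+1}-t_k>0.68>\frac23$ for every $k$, which is impossible because $t_k-\frac{2k}3$ is bounded. So $(X,Y)$ is a $(0.36,0.36)$-obstruction. ∎
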